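# Truthful Trade-off between Payoff and Model Rewards: Optimal Exchange Rates and a Cash Threshold of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how payoff and model rewards can be traded off in collaborative machine learning when parties may withhold data and understate their budgets. We consider $n\ge3$ parties that share a monotone value function and value model performance and money at par. A scheme names a *bill* for each party and must return the Shapley-fair allocation when all budgets cover the bills. Its *exchange rate* is the worst-case model value lost per unit of missing budget.

Suppose that, after pairwise netting, each party may offset a fraction $\kappa\in[0,1]$ of what it is owed against what it owes. We prove that the best exchange rate of a dominant-strategy truthful scheme is exactly $(1+(n-1)\kappa)/(1+\kappa)$, and we construct a scheme attaining it. Full offsetting, the existing notion of affordability, gives the rate $n/2$. In one instance it forces every truthful scheme to leave all parties but one with a worthless model. Without offsetting, a closed-form scheme has rate $1$, and its bills total at most twice the money moved by the Shapley-fair allocation. The factor two is sharp: over all anonymous bills totaling at most $\alpha\in[1,2]$ times that amount, the best rate is $\Theta(1+(2-\alpha)n)$.

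## 1 Introduction

In collaborative machine learning (ML), parties pool their data and are rewarded with models, money, or both. A model can be copied for free, so ideally everyone receives the best model and money settles the differences in contribution. The work of Nguyen, Low, and Jaillet [1] derives the Shapley-fair payoffs for this settlement and decomposes them into flows given by conditional Shapley values. When a party cannot afford its payment, a linear program scales down its flows and its model.

That work takes the datasets and budgets as given, although the parties choose what to submit. A data owner may prefer to contribute less if its customers can then pay more (Remark 4.4). A party may also plead poverty if the scheme treats shortfalls generously. This raises two questions. *Can a Shapley-fair scheme make it a dominant strategy to submit all data and the whole budget? If so, how much model performance must be destroyed for each missing unit of money?*

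We answer both for monotone value functions. The answers depend on how far a party may rely on money from others to pay for its own model.

- **Exact rates (Theorems 3.3 and 4.2).** If a fraction $\kappa$ of that money counts toward the bill, the optimal truthful exchange rate is $(1+(n-1)\kappa)/(1+\kappa)$. For the bills of [1], where $\kappa=1$, this is $n/2$. The scheme of [1] is not truthful, and its rate is at least $n-1$.
- **A threshold (Theorem 4.3).** Among all anonymous bills, a rate independent of $n$ is possible with twice the cash that the Shapley-fair allocation moves. With any smaller fixed multiple, the rate is linear in $n$.
- **A canonical scheme (Sec. 5).** For $\kappa=0$ the scheme has a closed form, and withholding data improves neither a party's model nor its payoff. On the domain of all real-valued value functions, three properties single it out among schemes that post a price for the model.

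Feasibility and truthfulness remain exact when the Shapley values are estimated from polynomially many trained models (Corollary 3.4). The lower bounds rely on complementary data and disappear when data points have diminishing returns (Proposition 4.6).

**Related works.** The work of [2] requires a party's model reward to increase with its data and uses no money. The works of [3, 4] use Shapley-based payments without private budgets. In the data exchange economies of [5, 6, 7], parties balance the utility that they give and receive. The work of [5] also gives a strategyproof cycle-canceling rule and shows a conflict between strategyproofness and welfare when tasks differ. Two recent works give truthful contracts without money when data are measured by their amount [8, 9]. In [8], each pair swaps as many points as the smaller of the two has collected. Our $\kappa=0$ scheme reduces to that contract for additive values and zero budgets. The work of [10] combines truthful data submission with semivalue fairness in Bayesian learning, where the budget belongs to the mediator. To our knowledge, no earlier scheme is truthful in both data and budgets while extending the Shapley-fair allocation, and the exchange rate has not been studied.

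Our requirement on data is the coalitional monotonicity of cooperative game theory [11]. The egalitarian solution of [12] is monotone even when utility is not transferable. With unlimited budgets, however, it yields the Shapley value of the game $C\mapsto|C|v(C)$, which rewards a party with useless data.

We use several classical ideas: balanced contributions [13], least elements of feasible sets [14], the constrained equal losses rule [15], and the group-testing estimator of Shapley differences [16]. The distinction between bilateral and multilateral netting comes from financial clearing [17].

## 2 Problem Formulation

### 2.1 Payoff and Model Rewards

Let $N=\{1,\dots,n\}$ with $n\ge3$. The model trained on the submitted data of a coalition $C$ has value $v(C)$, measured in units of money, and a mediator can evaluate it. Except in Theorem 5.2, $v$ is monotone. We always have $v(\emptyset)=0$. We write $i$ for $\{i\}$, $t^+\triangleq\max(t,0)$, and $t^-\triangleq(-t)^+$. Inequalities between vectors are coordinatewise.

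Given $v$ and budgets $b\in[0,\infty]^n$, an *allocation scheme* returns model rewards $r_i(v,b)$ and payoff rewards $p_i(v,b)$ such that
$$v(i)\le r_i\le v(N),\qquad p_i\ge-b_i,\qquad \sum_{i\in N}p_i=0. \tag{1}$$
The *total reward* of party $i$ is $u_i\triangleq r_i+p_i$.

Let $\varphi_i(v)$ be the Shapley value [18]. The *Shapley-fair allocation* [1, Lemma 3.1] gives each party the model of value $v(N)$ and the payoff
$$x_i(v)\triangleq n\varphi_i(v)-v(N).$$
The money that it moves is $X(v)\triangleq\sum_ix_i(v)^-$. In [1], this payoff results from each party $i$ paying each other party $j$ the conditional Shapley value
$$\varphi_{j|i}(v)\triangleq\frac1{n-1}\sum_{C\subseteq N\setminus\{i,j\}}\binom{n-2}{|C|}^{-1}\big(v(C\cup\{i,j\})-v(C\cup i)\big).$$
These flows are nonnegative, and $\sum_{j\ne i}\varphi_{j|i}=v(N)-v(i)$.

### 2.2 Truthfulness, Bills, and the Exchange Rate

Write $w\preceq_iv$ if $w(C)\le v(C)$ for all $C$, with equality when $i\notin C$. This describes the effect of party $i$ withholding data. Declared budgets are deposited with the mediator, so they can be understated but not overstated.

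**Truthfulness.** If $w\preceq_iv$ and $b_i'\le b_i$, then $u_i(w,(b_i',b_{-i}))\le u_i(v,b)$.

Thus, submitting all data and the whole budget maximizes a party's total reward, whatever the others submit.

A *bill rule* $\beta$ assigns to each $v$ a vector $\beta(v)\in[0,\infty)^n$ of budgets that are promised to suffice. It is *anonymous* if renaming the parties permutes the bills accordingly.

**Shapley fairness for $\beta$.** If $b\ge\beta(v)$, the scheme returns the Shapley-fair allocation.

**Exchange rate for $\beta$.** The exchange rate of a scheme is the infimum of all $K\ge0$ such that
$$\sum_{i\in N}\big(v(N)-r_i(v,b)\big)\le K\sum_{i\in N}\big(\beta_i(v)-b_i\big)^+\qquad\text{for all }v,b.$$

We call the sum on the left the *loss* and the sum on the right the *shortfall*. Since payoffs sum to zero, the loss is also the reduction in the sum of total rewards.

By (1), Shapley fairness requires $\beta_i\ge x_i^-$. The scheme of [1] is Shapley-fair for these smallest bills $\beta_i=x_i^-$, which we call the *net bills*.

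## 3 A Truthful Allocation Scheme

### 3.1 Netting the Payoff Flows

Define the *debt* and the *credit* of party $i$ by
$$G_i\triangleq\sum_{j\in N}(\varphi_j-\varphi_i)^+,\qquad H_i\triangleq\sum_{j\in N}(\varphi_i-\varphi_j)^+,$$
so that $x_i=H_i-G_i$. By part (a) of the next lemma, they are what $i$ owes and is owed after the two flows within each pair have been netted. For $\kappa\in[0,1]$, let
$$\beta_i^\kappa\triangleq(G_i-\kappa H_i)^+.$$
Then $\beta^1$ gives the net bills, while $\beta^0$ asks each party to cover its debt from its own budget.

**Lemma 3.1.** *For distinct $i,j\in N$:*

*(a) $\varphi_{j|i}-\varphi_{i|j}=\varphi_j-\varphi_i$.*

*(b) If $w\preceq_iv$, then $\varphi_j(v)-\varphi_i(v)\le\varphi_j(w)-\varphi_i(w)$.*

*(c) $x_i^-\le\beta_i^\kappa\le G_i\le v(N)-v(i)$, and $\sum_k\beta_k^\kappa\le(2-\kappa)X$.*

The proof is in App. A. Parts (a) and (b) do not need monotonicity.

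### 3.2 Adjusted Shapley Values

We forgive part of a party's debt by treating its Shapley value as higher than it is. Fix $\kappa$. For *scores* $a\in\mathbb R^n$ and *adjusted scores* $y\ge a$, define
$$
\begin{aligned}
g_i(y)&\triangleq(1-\kappa)\sum_j(a_j-y_i)^++\kappa\sum_j(y_j-y_i),\\
R_i(y)&\triangleq\sum_k(a_i-y_k)^+,\\
P_i(y)&\triangleq(1-\kappa)R_i(y)-g_i(y).
\end{aligned}\tag{2}
$$
Here $g_i$ is the amount charged against the budget of $i$, and $(1-\kappa)R_i$ is revenue paid to $i$ separately. The resulting payoffs $P_i(y)$ sum to zero. When $y=a=\varphi(v)$, we have $g_i=G_i-\kappa H_i$, $R_i=H_i$, and $P_i=x_i$.

**Lemma 3.2.** *For $c\in[0,\infty]^n$, the set $\{y\ge a: g_k(y)\le c_k\text{ for all }k\}$ has a least element $\psi(a,c)$. Moreover:*

*(a) $\psi_k\le\max_ja_j$ for all $k$.*

*(b) If $\psi_k>a_k$, then $g_k(\psi)=c_k$.*

*(c) $\psi$ is nondecreasing in $a$ and nonincreasing in $c$. Adding a constant to all scores adds it to all coordinates of $\psi$.*

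The proof is in App. B. The least element minimizes $\sum_ky_k$ under convex piecewise linear constraints, so a linear program computes it.

**The $\kappa$-scheme.** Let $a=\varphi(v)$, $c_k=\min(b_k,v(N)-v(k))$, and $\psi=\psi(a,c)$. Let $\psi^i$ be the least element obtained when $c_i$ is replaced by $\infty$. Set
$$
\begin{aligned}
p_i&=P_i(\psi),\\
u_i&=\max\big\{v(N)+P_i(\psi^i),\ \ v(i)+(1-\kappa)R_i(\psi)\big\},\\
r_i&=u_i-p_i.
\end{aligned}\tag{3}
$$
The first term of $u_i$ is what party $i$ would obtain if its own constraint were removed, so it does not depend on $b_i$. The second term keeps its model at least as good as the one it can train alone.

**Theorem 3.3.** *For each $\kappa\in[0,1]$, the $\kappa$-scheme has the following properties on monotone value functions.*

*(a) It satisfies (1).*

*(b) It is truthful. More strongly, $u_i(w,b')\le u_i(v,b)$ whenever $w\preceq_iv$ and $b'\le b$.*

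*(c) It is Shapley-fair for $\beta^\kappa$. For all budgets, $u_i\le n\varphi_i$, and a party with the largest Shapley value receives a model of value $v(N)$.*

*(d) Its exchange rate for $\beta^\kappa$ is at most $\dfrac{1+(n-1)\kappa}{1+\kappa}$.*

The proof is in App. C. By (b), no party gains even when a group understates its budgets jointly.

Parts (a) and (b) use only the property of the scores in Lemma 3.1(b). A suitable estimator has that property for every sample, which gives the following result (App. D).

**Corollary 3.4.** *Let $\epsilon,\delta\in(0,1)$. A randomized version of the $\kappa$-scheme evaluates $v$ on $O(\epsilon^{-2}n^2\log^2n\,\log(n/\delta))$ coalitions and satisfies Theorem 3.3(a) and (b) for every outcome of its random choices. With probability at least $1-\delta$, all its model and payoff rewards are within $\epsilon v(N)$ of those in (3).*

## 4 Limits of Truthful Allocation Schemes

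One instance shows that Theorem 3.3(d) cannot be improved. Party 1 is indispensable, as the owner of the labels would be, and the task needs the features of almost all other parties:
$$
v^*(C)\triangleq\begin{cases}1&\text{if }1\in C\text{ and }|C|\ge n-1,\\ 1-2/n&\text{if }1\in C\text{ and }|C|=n-2,\\ 0&\text{otherwise.}\end{cases}
$$
For $i\ne1$, let $w^i(C)\triangleq v^*(C\setminus i)$. Both functions vanish on coalitions without party 1, so $w^i\preceq_1v^*$. Indeed, $v^*=\max_{i\ne1}w^i$. We can therefore think of party 1 as holding $n-1$ batches of data, where submitting only batch $i$ gives $w^i$ and makes party $i$ useless.

**Lemma 4.1.** *Let a scheme be truthful and Shapley-fair for $\beta$, and let $i\ne1$. If $b_k\ge\beta_k(w^i)$ for all $k\ne i$, then*
$$r_i(v^*,b)\le\sum_{k\ne1}b_k.$$

The reason is that party 1 can make any one solvent party pay the full price of the model, so a truthful scheme must concede that amount to it. The solvent party must then not gain by hiding its budget. This applies to every party separately, and so the same shortfall is charged $n-1$ times.

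**Theorem 4.2 (Exact exchange rate).** *For $n\ge3$ and $\kappa\in[0,1]$, the smallest exchange rate for $\beta^\kappa$ among truthful schemes that are Shapley-fair for $\beta^\kappa$ is*
$$\frac{1+(n-1)\kappa}{1+\kappa}.$$
*For the net bills, every such scheme has $r_i(v^*,0)=0$ for all $i\ne1$, although each of these parties is short by only $2/n$.*

A different bill rule cannot avoid a large rate unless it asks for almost twice the cash.

**Theorem 4.3 (Cash threshold).** *For $n\ge3$ and $\alpha\in[1,2]$, let $K^*(n,\alpha)$ be the infimum of the exchange rate over all anonymous bill rules with $\sum_i\beta_i(v)\le\alpha X(v)$ for every $v$, and all truthful schemes that are Shapley-fair for them. Then*
$$\frac{1+(2-\alpha)n}{12}\le K^*(n,\alpha)\le1+(2-\alpha)n.$$

These three results are proved in App. E. The lower bounds also hold if money may be burned, that is, $\sum_ip_i\le0$. By taking expectations, they hold for randomized schemes that meet the requirements only in expectation.

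**Remark 4.4 (The scheme of [1]).** That scheme scales the flows paid by party $i$ by $\lambda_i\in[0,1]$ and maximizes the total flow subject to the budgets. It gives $r_i=v(i)+\lambda_i(v(N)-v(i))$, with $\lambda_i=1$ whenever $b_i\ge-x_i$ [1, App. G.2].

It is not truthful. Fix $i\ne1$, let $b_i=\infty$, and let all other budgets be zero. At $v^*$, party $i$ receives $\varphi_{i|1}>0$ from party 1 and pays at most $1$. Hence $p_i>-1$, $p_1<1$, and $u_1<2$. At $w^i$, all net bills are covered and $u_1=2$ (App. E).

Its rate is at least $n-1$. Take zero budgets and an additive $v$ with $v(1)=1+\epsilon$ and $v(k)=1$ for $k\ne1$. All payoffs vanish, which makes $\lambda_k$ proportional to $v(k)$. Each $k\ne1$ is short by $\epsilon$ and loses $\epsilon(n-1+\epsilon)/(1+\epsilon)$. Now let $\epsilon\to0$.

**Remark 4.5 (Pairwise complements suffice).** Let $v(C)=\binom{|C|}2+\mathbf 1[1\in C]$. This arises if every pair of parties holds the two halves of a record and party 1 also holds a complete record. Then $x_k=-1$ for $k\ne1$.

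If party 1 withholds the half that matches party $i$, the value of $N$ drops by $1$. The Shapley-fair payoffs become $n/2$ for party 1, $-n/2$ for party $i$, and zero for the rest. For the net bills, the argument of Lemma 4.1 then gives $r_i(v,0)\le v(N)-(n/2-1)$. So the rate is at least $n/2-1$ on these instances alone.

Some complementarity is necessary. Call $w\preceq_iv$ *diminishing* if $v(C\cup i)-w(C\cup i)$ is nonincreasing in $C\subseteq N\setminus i$. Every withholding is diminishing when performance is a monotone submodular function of the set of data points.

**Proposition 4.6.** *There is a scheme that is Shapley-fair for the net bills, has exchange rate $1$, and is truthful when withholding is restricted to be diminishing.*

The proof is in App. F.

## 5 The Bilateral Scheme

For $\kappa=0$, the constraints in Lemma 3.2 decouple. By Lemma 3.1(c), both the cap in $c_k$ and the second term of $u_i$ can be dropped. Let
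$$\Gamma(t)\triangleq\sum_j(\varphi_j-t)^+,\qquad e_k\triangleq\min(b_k,G_k).$$
Then $\psi_k$ is the least $t\ge\varphi_k$ with $\Gamma(t)\le b_k$, it satisfies $\Gamma(\psi_k)=e_k$, and (3) becomes
$$r_i=v(N)-G_i+e_i,\qquad p_i=\sum_k(\varphi_i-\psi_k)^+-e_i. \tag{4}$$
We call (4) the *bilateral scheme*. Party $i$ obtains the value $v(N)-G_i=\sum_j\min(\varphi_i,\varphi_j)$ by barter and buys as much of the remainder as its budget allows. Its money is divided among its creditors by constrained equal losses.

For example, take additive values $(1,2,6)$ and budgets $(5,0,0)$. The bills are $(6,4,0)$, the models have values $(8,5,9)$, and the payoffs are $(-5,0.5,4.5)$. The loss and the shortfall both equal $5$.

**Proposition 5.1.** *The bilateral scheme has the following properties.*

*(a) It is generated by payoff flows $0\le f_{ij}\le\varphi_{j|i}$, in the sense that $r_i=v(i)+\sum_{j\ne i}f_{ij}$ and $p_i=\sum_{j\ne i}(f_{ji}-f_{ij})$.*

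*(b) If $\varphi_i\ge\varphi_j$, then $u_i\ge u_j$, whatever the budgets.*

*(c) If $w\preceq_iv$, then $r_i(w,b)+v(N)-w(N)\le r_i(v,b)$ and $p_i(w,b)\le p_i(v,b)$.*

*(d) Suppose party $i$ maximizes $\theta_ir_i+p_i$ for a private $\theta_i\ge0$. It is a dominant strategy to submit all data, together with the whole budget if $\theta_i\ge1$ and a zero budget otherwise.*

The proof is in App. G. By (c), withholding does not pay even if the party can afterwards use its withheld data to add the whole difference $v(N)-w(N)$ to its model.

To characterize (4), we consider all real-valued $v$ with $v(\emptyset)=0$ and drop the requirement $r_i\ge v(i)$. A *posted-price scheme* has a bill rule $\beta$, collects $e_i=\min(b_i,\beta_i(v))$, and returns
$$r_i=v(N)-\beta_i(v)+e_i,\qquad p_i=Q_i(v,e_{-i})-e_i,$$
where the revenues satisfy $Q_i\ge0$ and $\sum_iQ_i=\sum_ie_i$. Besides Shapley fairness, we impose two properties.

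**Separate monotonicity.** If $w\preceq_iv$, then $r_i(w,b)\le r_i(v,b)$ and $p_i(w,b)\le p_i(v,b)$.

**No surcharge on the weakest party.** A party with the smallest Shapley value has the net bill $\beta_i=x_i^-$.

**Theorem 5.2.** *On the domain of all real-valued value functions, the bilateral scheme is the only posted-price scheme that is Shapley-fair for its bills and satisfies these two properties.*

The proof is in App. H. Neither linearity nor anonymity is assumed.

## 6 Conclusion

For a common monotone value function, a Shapley-fair trade-off between payoff and model rewards can be made truthful, and we have determined its worst-case cost. If affordability is judged by net payments, a missing unit of money can cost $n/2$ units of model value under every truthful scheme. If parties cover their pairwise debts, it costs one unit. This needs at most twice the cash, and no smaller fixed multiple gives a bounded rate with anonymous bills.

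Our results concern withholding data and understating budgets. They do not address fabricated data, replication, or coalitions that leave the collaboration. Extending them to parties with different tasks, or to the performance constraints of [1, App. I], remains open.

## A Differences of Shapley Values and Proof of Lemma 3.1

Let $1\le s=|C|\le n-1$. The coefficient of $v(C)$ in $\varphi_i(v)$ is $(s-1)!(n-s)!/n!$ if $i\in C$, and $-s!(n-s-1)!/n!$ otherwise. The difference of these numbers is
$$\omega_s\triangleq\frac{(s-1)!\,(n-s-1)!}{(n-1)!}.$$
The coefficient of $v(N)$ is $1/n$ for every party. Hence, up to a constant common to all parties, $\varphi_i(v)$ equals
$$\sigma_i(v)\triangleq\sum_{C\ne N:\ i\in C}\omega_{|C|}\,v(C). \tag{5}$$
In particular,
$$\varphi_j-\varphi_i=\sum_{C\subseteq N\setminus\{i,j\}}\omega_{|C|+1}\big(v(C\cup j)-v(C\cup i)\big).$$
This gives (b). It also gives (a), since $\omega_{s+1}=\frac1{n-1}\binom{n-2}{s}^{-1}$.

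In (c), the first two inequalities follow from $H_i\ge0$. By (a) and the nonnegativity of the flows, $(\varphi_j-\varphi_i)^+\le\varphi_{j|i}$. Summing over $j\ne i$ gives $G_i\le v(N)-v(i)$. Finally,
$$\beta^\kappa_k=\big((1-\kappa)G_k-\kappa x_k\big)^+\le(1-\kappa)G_k+\kappa x_k^-,$$
and
$$\sum_kG_k=\frac1n\sum_{k<l}|x_k-x_l|\le\sum_k|x_k|=2X.$$
Together these give $\sum_k\beta_k^\kappa\le(2-\kappa)X$. ∎

## B Proof of Lemma 3.2

Call the elements of the set *feasible*. The function $g_k$ is continuous, and it is nondecreasing in $a$ and in each $y_j$ with $j\ne k$. It follows that the coordinatewise minimum of two feasible vectors is feasible.

The vector with all coordinates equal to $\max_ja_j$ has $g=0$, so it is feasible. The feasible set is also closed and bounded below. Hence $\sum_ky_k$ attains its minimum at some feasible $\psi$. For any feasible $y$, the vector $\min(y,\psi)$ is feasible and must equal $\psi$. So $\psi$ is the least element, and (a) holds.

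If $\psi_k>a_k$ and $g_k(\psi)<c_k$, then slightly lowering $\psi_k$ preserves all constraints. This contradicts minimality and proves (b).

If $a\le a'$ and $c\ge c'$, then $\psi(a',c')$ is feasible for $(a,c)$. Also, all functions in (2) are unchanged when a common constant is added to $a$ and $y$. This proves (c). ∎

## C Proof of Theorem 3.3

We first bound the effect of tightening one constraint (App. C.1). This bound gives feasibility (App. C.2) and truthfulness (App. C.3). We then prove fairness (App. C.4) and bound the loss (App. C.5).

By Lemma 3.2, $a\le\psi^i\le\psi$ and $\psi^i_i=a_i$. Adding a constant to all scores does not change (3).

### C.1 Tightening One Constraint

Let $a\le y\le y'$ and $A=\{k:y'_k>y_k\}$. Summing the definition of $g_k$ over $A$ gives
$$\sum_{k\in A}\big(g_k(y)-g_k(y')\big)=(1-\kappa)\sum_{j\in N}\big(R_j(y)-R_j(y')\big)+\kappa(n-|A|)\sum_{k\in N}(y'_k-y_k). \tag{6}$$
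Every summand on the right is nonnegative.

**Lemma C.1.** *Let $c'\le c$ differ at most in coordinate $i$, with $c_i'<\infty$. Let $y=\psi(a,c)$ and $y'=\psi(a,c')$. If $y'\ne y$, then $y'_i>y_i$ and $g_i(y')=c'_i$. In all cases,*
$$(1-\kappa)\big(R_i(y)-R_i(y')\big)\le g_i(y)-g_i(y')\le c_i-c_i'. \tag{7}$$

*Proof.* We have $y\le y'$. If $y'_i=y_i$, then $g_i(y)\le g_i(y')\le c_i'$. So $y$ is feasible for $c'$, hence $y'=y$, and (7) is immediate.

Otherwise $i\in A$. Each $k\in A$ has $y'_k>a_k$, so $g_k(y')=c'_k$ by Lemma 3.2(b). Hence $g_k(y)-g_k(y')\le c_k-c'_k$. For $k=i$, this is the second inequality of (7). For $k\in A\setminus i$, the bound is zero. The left side of (6) is therefore at most $g_i(y)-g_i(y')$, which gives the first inequality. ∎

### C.2 Feasibility

The payoffs sum to zero, and $p_i\ge-g_i(\psi)\ge-c_i\ge-b_i$. By (3),
$$r_i=\max\big\{v(N)+P_i(\psi^i)-P_i(\psi),\ \ v(i)+g_i(\psi)\big\}. \tag{8}$$

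Apply Lemma C.1 with $y=\psi^i$ and $y'=\psi$. The first inequality of (7) says that $P_i(\psi^i)\le P_i(\psi)$. Also, $g_i(\psi)\le c_i\le v(N)-v(i)$. Thus both terms of (8) are at most $v(N)$.

If $\psi^i=\psi$, the first term of (8) equals $v(N)\ge v(i)$. Otherwise Lemma C.1 gives $g_i(\psi)=c_i\ge0$, and the second term is at least $v(i)$. This proves (a).

### C.3 Truthfulness

Let $w\preceq_iv$ and $b'\le b$. Write $(a,c)$ for the scores and constraints at $(v,b)$, and $(a',c')$ for those at $(w,b')$. Shift both score vectors so that $a_i=a'_i=0$. By Lemma 3.1(b), $a\le a'$. For $k\ne i$, we have $w(k)=v(k)$ and $w(N)\le v(N)$, so $c'_k\le c_k$. We compare the two terms of $u_i$ separately.

*First term.* By Lemma 3.2(c), $\psi^i$ is coordinatewise no larger at $(v,b)$ than at $(w,b')$. Since $\psi^i_i=a_i=0$,
$$P_i(\psi^i)=\sum_k\Big[(1-\kappa)\big((-\psi_k^i)^+-a_k^+\big)-\kappa\psi^i_k\Big].$$
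This expression is nonincreasing in $a$ and in $\psi^i$. As $v(N)\ge w(N)$, the first term is at least as large at $(v,b)$.

*Second term.* With either score vector, $R_i(y)=\sum_k(-y_k)^+$. Let $\bar c=\max(c,c')$. It differs from $c$ at most in coordinate $i$. Since $b_i'\le b_i$ and $w(N)\le v(N)$, we have $\bar c_i-c_i\le v(i)-w(i)$. By (7) and then Lemma 3.2(c),
$$
\begin{aligned}
v(i)+(1-\kappa)R_i(\psi(a,c))&\ge w(i)+(1-\kappa)R_i(\psi(a,\bar c))\\
&\ge w(i)+(1-\kappa)R_i(\psi(a',c')).
\end{aligned}
$$
This proves (b).

### C.4 Fairness

Return to $a=\varphi(v)$, and let $d_k\triangleq(\beta_k^\kappa-b_k)^+$. By Lemma 3.1(c), $g_k(a)\le\beta^\kappa_k\le v(N)-v(k)$. Hence
$$g_k(a)-c_k\le d_k. \tag{9}$$
If $b\ge\beta^\kappa$, then $a$ is feasible, so $\psi=\psi^i=a$. This gives $p=x$ and $r_i=v(N)$ for all $i$.

For general $b$, let $h_i\triangleq\sum_k(\psi^i_k-a_k)$. Since $\psi^i_i=a_i$, we have $g_i(\psi^i)-g_i(a)=\kappa h_i$. Therefore
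$$x_i-P_i(\psi^i)=(1-\kappa)\big(R_i(a)-R_i(\psi^i)\big)+\kappa h_i\ge0. \tag{10}$$
So the first term of $u_i$ is at most $v(N)+x_i=n\varphi_i$. The second is at most $v(i)+H_i\le v(N)-G_i+H_i=n\varphi_i$.

Let $m$ be a party with the largest Shapley value. By Lemma 3.2(a), $\psi_m=a_m=\psi^m_m$. Lemma C.1 then gives $\psi^m=\psi$, so $r_m=v(N)$. This proves (c).

### C.5 The Exchange Rate

Let $D=\sum_kd_k$ be the shortfall. Note that $d_m=0$ because $G_m=0$. Both $p$ and $x$ sum to zero, so (3) and (10) give
$$\sum_i\big(v(N)-r_i\big)=\sum_i\big(v(N)+x_i-u_i\big)\le(1-\kappa)\sum_i\big(R_i(a)-R_i(\psi^i)\big)+\kappa\sum_ih_i. \tag{11}$$

Let $A_i=\{k:\psi^i_k>a_k\}$. This set contains neither $i$ nor $m$, and $g_k(\psi^i)=c_k$ for all $k\in A_i$. Applying (6) to $a\le\psi^i$ and using (9),
$$(1-\kappa)\sum_j\big(R_j(a)-R_j(\psi^i)\big)+\kappa(n-|A_i|)h_i\le D-d_i. \tag{12}$$

First take $i=m$ in (12). Since $\psi^j\le\psi=\psi^m$, we have $R_j(\psi^j)\ge R_j(\psi^m)$ for every $j$. Also $n-|A_m|\ge1$. Thus
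$$(1-\kappa)\sum_j\big(R_j(a)-R_j(\psi^j)\big)+\kappa h_m\le D. \tag{13}$$

Next take $i\ne m$, so that $n-|A_i|\ge2$. No coordinate of $a$ or $\psi^i$ exceeds $a_m$, so $R_m(a)-R_m(\psi^i)=h_i$. Keeping only the term $j=m$ of the sum in (12) gives $(1+\kappa)h_i\le D-d_i$. Summing over $i\ne m$,
$$\sum_{i\ne m}h_i\le\frac{(n-2)D}{1+\kappa}. \tag{14}$$

By (11), (13), and (14), the loss is at most
$$D+\frac{\kappa(n-2)}{1+\kappa}D=\frac{1+(n-1)\kappa}{1+\kappa}D.$$
This proves (d). ∎

## D Proof of Corollary 3.4

Let
$$Z\triangleq\sum_{s=1}^{n-1}\binom ns\omega_s=\sum_{s=1}^{n-1}\frac n{s(n-s)}\le2(1+\ln n).$$
Draw nonempty proper coalitions $C_1,\dots,C_M$ independently, choosing $C$ with probability $\omega_{|C|}/Z$. Run (3) with the scores
$$\hat a_i=\frac ZM\sum_{t=1}^Mv(C_t)\,\mathbf 1[i\in C_t].$$
This takes at most $M+n+1$ evaluations of $v$.

If $w\preceq_iv$, then $v-w$ is nonnegative and vanishes on coalitions without $i$. Passing from $w$ to $v$ therefore raises $\hat a_i$ at least as much as any $\hat a_j$. So every sample satisfies the analog of Lemma 3.1(b), and Apps. C.1–C.3 apply unchanged.

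The mean of $\hat a$ is the vector $\sigma$ in (5), which produces the same allocation as $\varphi$. The case $v(N)=0$ is trivial. Otherwise, let
$$\eta=\frac{\epsilon v(N)}{8n},\qquad M=\big\lceil32n^2Z^2\epsilon^{-2}\ln(2n/\delta)\big\rceil.$$
Each $\hat a_i$ is an average of independent variables in $[0,Zv(N)]$. By Hoeffding's inequality and a union bound, $\|\hat a-\sigma\|_\infty\le\eta$ with probability at least $1-\delta$.

On this event, Lemma 3.2(c) shows that each coordinate of $\psi$ and $\psi^i$ changes by at most $\eta$. Then $g_i$ and $R_i$ change by at most $2n\eta$, and $p_i$ and $u_i$ change by at most $4n\eta$. So $r_i$ changes by at most $8n\eta=\epsilon v(N)$. ∎

## E Proofs of the Lower Bounds

We first compute the Shapley values. Under $v^*$, party 1 contributes $1-2/n$, $1$, and $1$ when it arrives in positions $n-2$, $n-1$, and $n$, and zero otherwise. The other parties are symmetric. Hence
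$$\varphi_1(v^*)=\frac{3-2/n}{n},\qquad \varphi_k(v^*)=\frac{1-2/n}{n}\quad(k\ne1),\qquad X(v^*)=\frac{2(n-1)}n. \tag{15}$$
Under $w^i$, party $i$ is a dummy and can be deleted. This gives $\varphi_1(w^i)=(2-2/n)/(n-1)$, and so
$$\varphi_1(w^i)=\frac2n,\qquad\varphi_i(w^i)=0,\qquad\varphi_k(w^i)=\frac1n\quad(k\ne1,i). \tag{16}$$
Thus $x_1(w^i)=1$, $x_i(w^i)=-1$, all other Shapley-fair payoffs vanish, and $X(w^i)=1$.

### E.1 Proof of Lemma 4.1

We may assume that $\sum_{k\ne1}b_k<\infty$. Let $\bar b$ be $b$ with $b_i$ replaced by $\infty$. Then $\bar b\ge\beta(w^i)$, so $u_1(w^i,\bar b)=2$.

Truthfulness for party 1 gives $u_1(v^*,\bar b)\ge2$. No model is worth more than $1$, so $p_1(v^*,\bar b)\ge1$. Since the payoffs sum to at most zero and respect the budgets,
$$p_i(v^*,\bar b)\le-1+\sum_{k\ne1,i}b_k,\qquad\text{and hence}\qquad u_i(v^*,\bar b)\le\sum_{k\ne1,i}b_k.$$

Truthfulness for party $i$ gives the same bound for $u_i(v^*,b)$. Finally, $r_i=u_i-p_i\le u_i+b_i$ at $(v^*,b)$. ∎

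### E.2 Proof of Theorem 4.2

The upper bound is Theorem 3.3. For the lower bound, (16) gives $\beta_1^\kappa(w^i)=0$ and $\beta^\kappa_k(w^i)=(1-\kappa)/n$ for $k\ne1,i$.

Let $b_1=0$ and $b_k=(1-\kappa)/n$ for all $k\ne1$. Lemma 4.1 applies to every $i\ne1$ and gives
$$1-r_i(v^*,b)\ge1-\frac{(n-1)(1-\kappa)}n=\frac{1+(n-1)\kappa}n.$$

By (15), $\beta^\kappa_1(v^*)=0$ and $\beta^\kappa_i(v^*)=2/n$ for $i\ne1$. So each $i\ne1$ is short by $(1+\kappa)/n$, and party 1 is not short. Dividing the loss by the shortfall gives the claimed rate. For $\kappa=1$, we have $b=0$, and the displayed bound together with (1) gives $r_i=0$. ∎

### E.3 Proof of Theorem 4.3

For the upper bound, take $\kappa=2-\alpha$. The rule $\beta^\kappa$ is anonymous and totals at most $\alpha X$ by Lemma 3.1(c). By Theorem 3.3, the $\kappa$-scheme has rate at most $1+\kappa n$.

For the lower bound, consider any admissible bill rule and scheme with a finite rate $K$. By anonymity, there are numbers $q_1$ and $q$ such that $\beta_1(w^i)=q_1$ and $\beta_k(w^i)=q$ for all distinct $i,k\ne1$. Shapley fairness requires $\beta_i(w^i)\ge1$, so $(n-2)q\le\alpha-1$.

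Let $b=(q_1,q,\dots,q)$. By Lemma 4.1, the loss at $(v^*,b)$ is at least $(n-1)(1-(n-1)q)$. By (15), the shortfall is at most $2\alpha(n-1)/n$. Therefore
$$K\ge\frac n{2\alpha}\Big(2-\alpha-\frac{\alpha-1}{n-2}\Big)\ge\frac{(2-\alpha)n-3}4,$$
where we used $\alpha\le2$, $(\alpha-1)/(2\alpha)\le1/4$, and $n/(n-2)\le3$.

Next consider $w^i$ with $b_i=0$ and all other budgets infinite. With an infinite budget, party $i$ would have total reward zero. Truthfulness thus gives $r_i\le u_i\le0$. The loss is at least $1$ and the shortfall is at most $2$, so $K\ge1/2$.

For every $z\ge0$, we have $\max\{1/2,(z-3)/4\}\ge(1+z)/12$. Taking $z=(2-\alpha)n$ completes the proof. ∎

## F Proof of Proposition 4.6

Let $e_i=\min(b_i,x_i^-)$. With the convention $0/0=0$, set
$$r_i=v(N)-x_i^-+e_i,\qquad p_i=-e_i+\frac{x_i^+}{\sum_jx_j^+}\sum_je_j.$$
By Lemma 3.1(c), this satisfies (1). It is Shapley-fair for the net bills, and its loss equals the shortfall. Since $x_i^+e_i=0$,
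$$u_i=v(N)-x_i^-+\frac{x_i^+}{x_i^++\sum_{j\ne i}x_j^+}\sum_{j\ne i}\min(b_j,x_j^-).$$
This expression does not depend on $b_i$. It is nondecreasing in $v(N)$ and $x_i$, and nonincreasing in each $x_j$ with $j\ne i$.

Let $w\preceq_iv$ be diminishing. Every marginal contribution of a party $j\ne i$ in the game $v-w$ is nonpositive, so $\varphi_j(v)\le\varphi_j(w)$. Together with $v(N)\ge w(N)$, this gives $x_j(v)\le x_j(w)$. The Shapley-fair payoffs sum to zero, so $x_i(v)\ge x_i(w)$. Hence $u_i$ is at least as large at $v$ as at $w$. ∎

## G Proof of Proposition 5.1

(a) Let $f_{ij}=\min(\varphi_{j|i},\varphi_{i|j})+(\varphi_j-\psi_i)^+$. By Lemma 3.1(a), the first summand equals $\varphi_{j|i}-(\varphi_j-\varphi_i)^+$. As $\psi_i\ge\varphi_i$, we get $0\le f_{ij}\le\varphi_{j|i}$. Summing gives $\sum_{j\ne i}f_{ij}=v(N)-v(i)-G_i+e_i$, which is the formula for $r_i$. The first summands cancel in $f_{ji}-f_{ij}$, which gives the formula for $p_i$.

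(b) By (4),
$$u_i=\sum_k\big[\min(\varphi_i,\varphi_k)+(\varphi_i-\psi_k)^+\big].$$
This is one nondecreasing function, common to all parties, evaluated at $\varphi_i$.

(c) Shift both Shapley vectors so that coordinate $i$ is zero. By Lemmas 3.1(b) and 3.2(c), passing from $w$ to $v$ does not increase $G_i$ and does not decrease $R_i=\sum_k(\varphi_i-\psi_k)^+$. The claim follows because $r_i-v(N)=-(G_i-b_i)^+$ and $p_i=R_i-\min(b_i,G_i)$. This argument does not use monotonicity of $v$ or $w$.

(d) By (c), submitting all data is optimal for each declared budget. The utility is then $\theta_i(v(N)-G_i)+R_i+(\theta_i-1)e_i$. Only $e_i$ depends on the declared budget, and it is nondecreasing in it. ∎

## H Proof of Theorem 5.2

The bilateral scheme is a posted-price scheme, because $\psi_k$ is determined by $v$ and $e_k$, and the term $k=i$ in (4) vanishes. It is Shapley-fair because $b\ge G$ implies $\psi=\varphi$. It is separately monotone by App. G(c). A party with the smallest Shapley value has $H_i=0$, so $G_i=x_i^-$.

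For uniqueness, we use the following operation. To *lift* party $l$ by $t\ge0$, subtract $(n-1)t$ from $v(N\setminus l)$. By (5), this adds $t$ to $\varphi_l$ and leaves the other Shapley values unchanged, up to a common shift. It preserves $v(N)$, and the new function $w$ satisfies $w\preceq_jv$ for every $j\ne l$.

Consider any posted-price scheme with the three properties. We determine first its bills and then its revenues.

### H.1 The Bills

Fix $v$ and $k$, and let $L=\{l:\varphi_l<\varphi_k\}$. Obtain $w$ by lifting every $l\in L$ by $\varphi_k-\varphi_l$. Then $w\preceq_jv$ for all $j\notin L$. Under $w$, every party in $L\cup k$ has the smallest Shapley value and the Shapley-fair payoff $-G_k(v)$. So each of them has the bill $G_k(v)$.

Monotonicity of $r_k$ at $b_k=0$ gives $\beta_k(v)\le\beta_k(w)=G_k(v)$.

For the reverse inequality, let $b_l=G_k(v)$ for $l\in L$, and let all other budgets be infinite. Then $p(w,b)=x(w)$. For $j\notin L$, monotonicity gives $p_j(v,b)\ge x_j(w)$. For $l\in L$, we have $p_l(v,b)\ge-b_l=x_l(w)$. Both vectors sum to zero, so $p(v,b)=x(w)$. In particular,
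$$-G_k(v)=p_k(v,b)\ge-\beta_k(v).$$
Hence $\beta_k(v)=G_k(v)$, and the model rewards agree with (4).

### H.2 The Revenues

Write $Q_j(v,b)$ for the revenue of the given scheme, and $R_j(v,b)=\sum_k(\varphi_j-\psi_k)^+$ for that of the bilateral scheme. Neither depends on $b_j$. Monotonicity of $p_j$ at $b_j=0$ therefore gives
$$Q_j(w,b)\le Q_j(v,b)\qquad\text{whenever }w\preceq_jv. \tag{17}$$

We prove $Q=R$ for all $v$ and $b$ by induction on the size of $A=\{k:b_k<G_k(v)\}$. If $A$ is empty, Shapley fairness gives $Q_j=x_j+G_j=H_j=R_j$.

Suppose $A$ is nonempty. We may assume that all budgets outside $A$ are infinite, since this changes no $e_j$. Choose $k\in A$ with the smallest $\psi_k$. Replacing $b_k$ by $\infty$ and using the induction hypothesis shows that $Q_k(v,b)=R_k(v,b)$.

Obtain $w$ by lifting $k$ by $\psi_k-\varphi_k$. Ignore the common shift, which affects neither $G$ nor $R$. The function $\Gamma$ does not decrease anywhere and is unchanged on $[\psi_k,\infty)$. By the choice of $k$, the level $\psi_l$ is therefore unchanged for every $l\in A$. For $l\notin A$, it remains $\varphi_l$. Thus $R_j(w,b)=R_j(v,b)$ for every $j\ne k$.

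Moreover, $G_k(w)=\Gamma(\psi_k)\le b_k$, so the induction hypothesis applies to $(w,b)$. By (17),
$$Q_j(v,b)\ge Q_j(w,b)=R_j(w,b)=R_j(v,b)\qquad\text{for all }j\ne k.$$
The vectors $Q(v,b)$ and $R(v,b)$ agree in coordinate $k$, and both sum to $\sum_le_l$. Hence all these inequalities are equalities. ∎
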